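# Square-Root Regret for Adversarial Multiplayer Bandits with False Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

Known strategies for adversarial multiplayer bandits without collision information or shared randomness treat a positive observation as proof that no collision occurred. We show that such proofs are unnecessary. Each of $m$ players sees only a noisy reading whose mean is $\kappa$ times its reward plus an unknown baseline. An oblivious adversary chooses the baseline separately for every player and round. A further bias of size $\kappa\beta$ may depend on the arm and on whether a collision occurred. For $K>m$ arms and $\Lambda=\log(2Km(T+1))$, we give a private-randomness strategy with

$$R_T\le K^{O(1)}\left(\kappa^{-1}\sqrt T\,\Lambda^{3/2}+\beta T\Lambda\right).$$

For fixed $K$, both terms are necessary up to logarithms. Square-root regret therefore survives bit flips, Gaussian noise, and unknown collision payoffs. The protocol signals at a rate that grows with the age of the current message. A majority vote lets the sender cancel the cost of a delivery delay that it never observes.

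## 1 Introduction

Players who receive zero whenever they choose the same arm can communicate by colliding on purpose. Gan [Gan26] showed that this suffices for $\tilde O(\sqrt T)$ regret against an oblivious adversary, with neither collision information nor shared randomness. That protocol's messages, receipts, and initialization rest on one fact: a positive observation certifies that its observer was alone. The earlier strategy of Bubeck, Li, Peres, and Sellke [BLPS20] uses the same certificate. A sensor with false positives provides no such certificate.

We ask whether square-root regret depends on the exactness of these zeros. It does not, even when the players do not know what a zero reward looks like.

### 1.1 Model and result

There are $K$ arms, $T$ synchronous rounds, and players $0,\dots,m-1$, where $2\le m<K$. Write $[q]=\{1,\dots,q\}$. Player $i$ chooses $A_{i,t}\in[K]$ in round $t$. Let $I_{i,t}$ indicate that no other player chose this arm. The player earns $X_{i,t}=I_{i,t}\,r_t(A_{i,t})$, where $r_t(a)\in[0,1]$.

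The player observes only a *reading* $Y_{i,t}\in[0,1]$. Given the past and all current arm choices, the readings are independent, with means $\mu_{i,t}(A_{i,t},I_{i,t})$. The adversary fixes the arrays $r$ and $\mu$ before play, knowing the strategy. For $\kappa\in(0,1]$ and $\beta\in[0,1]$, we call $(r,\mu)$ a *$(\kappa,\beta)$-environment* if there are baselines $b_{i,t}\in\mathbb R$ with

$$|\mu_{i,t}(a,\iota)-b_{i,t}-\kappa\,\iota\,r_t(a)|\le\kappa\beta\qquad(a\in[K],\ \iota\in\{0,1\}).\tag{1}$$

The players know $K,m,T,\kappa,\beta$ and their own labels. They have independent private randomness and no other channel. With $x(S)=\sum_{a\in S}x(a)$, the regret is

$$R_T=\max_{|S|=m}\sum_{t=1}^T r_t(S)-\mathbb E\sum_{t=1}^T\sum_{i=0}^{m-1}X_{i,t}.$$

Put $N=2Km(T+1)$ and $\Lambda=\log N$. The constants $C,C_0,C_1$ are universal, and $x\lesssim y$ means $x\le Cy$.

**Theorem 1 (Regret bound).** *For all $2\le m<K$, $T\ge1$, $\kappa$, and $\beta$, there is a private-randomness strategy such that, in every $(\kappa,\beta)$-environment,*

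$$R_T\le K^{C}\left(\kappa^{-1}\sqrt T\,\Lambda^{3/2}+\beta T\Lambda\right).$$

*The strategy uses a fixed table, known to the adversary, with $N^{O(1)}$ real entries. A randomly sampled table works with probability at least $1-1/N$.*

**Theorem 2 (Lower bound).** *Every private-randomness strategy has*

$$R_T\ge\tfrac1{40}\min\{T,\ \kappa^{-1}\sqrt T+\beta T\}$$

*in some $(\kappa,\beta)$-environment. Regret $\beta T/6$ can be forced even if every lone player reads exactly $\kappa$ times its reward.*

Thus a baseline of constant size is harmless. A bias that appears only during collisions forces linear regret, although a centralized learner would never encounter it.

The model includes the following cases.

- **Exact feedback.** Taking $Y=X$ gives the model of [BLPS20, Gan26], with $(\kappa,\beta)=(1,0)$.
- **Bit flips.** A Bernoulli$(X_{i,t})$ bit flipped with probability $\nu<1/2$ gives $\kappa=1-2\nu$ and $\beta=0$.
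- **Adversarial offsets.** Observing $X_{i,t}+o_{i,t}$, for any fixed array $o_{i,t}\in[-1,1]$, gives $(\kappa,\beta)=(1/3,0)$ after rescaling.
- **Gaussian noise.** For noise of standard deviation $s\le N^2$, clip to $[-2s\sqrt\Lambda,1+2s\sqrt\Lambda]$ and rescale. Then $\beta\le sN^{-2}$, and the regret is $K^{O(1)}(1+s)\sqrt T\Lambda^2$.
- **Unknown collision payoffs.** Suppose a lone player earns and sees $v_t(a)\in[0,1]$, while a colliding player earns and sees an adversarial $b_t\in[0,\min_av_t(a)]$. Take $r_t=v_t-b_t$, which leaves regret unchanged.

**Comparison with the previous bound.** For exact feedback, the revised version of [Gan26] proves $O(m^{3/2}\sqrt{KT}\Lambda^2)$. We know of no earlier sublinear bound for adversarial rewards and private randomness at a constant false-positive rate. For fixed $K$, Theorem 1 also saves a factor $\sqrt\Lambda$ over [Gan26] under exact feedback. Its power of $K$, displayed in (12), is much larger, and we have not optimized it.

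### 1.2 Reward mass and regret

In [Gan26], a message's delay is charged to the number of positive rewards, and each message costs logarithmic regret. Noise changes this price. If all rewards have size $\varrho$, one bit takes about $\varrho^{-2}$ rounds of deliberate collisions and costs about $1/\varrho$. At $\varrho=T^{-1/4}$, sending $\sqrt T$ messages would cost $T^{3/4}$.

We measure time by *reward mass*:

$$g_t=\sum_a r_t(a),\qquad G(s,t)=\sum_{s\le u<t}g_u.$$

One message is sent per $H\approx\sqrt T$ units of mass. When the message has age $x$, a round is used for signaling with probability about $(x+H)/T$. The importance-weighted noise then has variance about $T\log T$, however the mass is spread. Meanwhile, a message lasting $x$ rounds costs about $H(x+H)/T$. For fixed $K$, these costs sum to $O(H)$.

### 1.3 Why late messages are harmless

Such slow signaling leaves a message undelivered during a constant fraction of the reward mass. This creates two problems. First, players may act on different messages. We arrange that the assignments for consecutive messages differ at only one player, so they can be mixed without collisions.

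Second, the sender must compensate for the other players' stale distributions without knowing when they change. Each receiver therefore changes by a majority vote over several noisy estimates of the elapsed mass. The vote is multilinear in the estimates, so its expectation does not depend on the noise. The sender takes the same vote on its own readings and compensates for that outcome.

### 1.4 Organization

Section 3 fixes conventions. Section 4 establishes a common random row. Section 5 constructs the assignments, and Section 6 specifies and analyzes communication. Section 7 bounds the learning and switching errors. Sections 8 and 9 prove Theorems 1 and 2.

## 2 Related work

**Stochastic rewards.** Lugosi and Mehrabian [LM22] proved regret bounds without collision information. Bubeck, Budzinski, and Sellke [BBS21] avoid collisions altogether using shared randomness. Closest to our feedback model, Pacchiano, Bartlett, and Jordan [PBJ23] obtain logarithmic regret when the collision reward is unknown. These results use stationary means.

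**Adversarial rewards.** Alatur, Levy, and Krause [ALK20] obtained $\tilde O(T^{2/3})$ with collision information. Without it, [BLPS20] obtained $\tilde O(T^{1-1/(2m)})$, and noted that coupled copies of Exp3 give sublinear regret when randomness is shared. Shi and Shen [SS21] used coded collisions under bounds on the runs or number of zero rewards. The first unrestricted square-root bound is due to Gan [Gan26].

**Techniques.** We take the plan of initialization from [Gan26]. A coordinator privately selects a table row, list-decodes the other players' keys, answers the keys, and launches according to a reward clock. Replacing shared randomness by a table goes back to Ahlswede [Ahl78] and Newman [New91], and combining lists with authentication to Langberg [Lan04]. Lemma 3 is a random-code analogue of Chang's lemma [Cha02]. Canceling a baseline by centering is familiar from semiparametric bandits [GTMK17]. The learner is exponential weights [ACFS02] on $m$-sets. The vote uses the principle behind Bernoulli factories [KO94].

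## 3 The algorithm in brief

Player $0$ is the *coordinator*, and the others are *followers*. The coordinator privately draws a uniform row index $J\in[M]$, where $M=N^4$, and teaches it to the followers. It then runs exponential weights on its own readings and occasionally broadcasts its scores. The followers sample arms according to the broadcast scores. The coordinator chooses its own arm so as to correct their lag.

Replacing $r$ by $\kappa r$ and $\beta$ by $\kappa\beta$ multiplies regret by $\kappa$. We therefore assume $\kappa=1$ through Section 8. Each player replaces its reading by a Bernoulli variable with that mean. We may then write

$$Y_{i,t}=\mathbf 1\{\omega_{i,t}\le\mu_{i,t}(A_{i,t},I_{i,t})\},$$

with independent uniform $\omega_{i,t}\in[0,1]$. Set

$$\Delta=\sqrt{T\Lambda}+\beta T,\quad H=500K^2\Lambda\Delta,\quad \eta=\frac1{400m^2H},\quad n=\lceil36\Lambda\rceil,\quad p(x)=\frac{x+H}{4T}.$$

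If $H>T$, every strategy has regret at most $mH$. Assume $H\le T$, so that $p(x)\le1/2$ for $0\le x\le T$.

The table contains a code, defined in Section 4, and $M$ independent rows. For every round $t$, a row holds the following independent uniform symbols:

- a number $U_t\in[0,1]$ and an injection $\Pi_t$ from players to arms;
- a listener $\ell_t\in\{0,\dots,m-1\}$, a coordinate $e_t\in[K]$, and a group $j_t\in[n]$;
- a sign $\sigma_t(w)\in\{\pm1\}$ for every *word* $w\in[T]\times[K]\times\{0,\dots,T^2\}$;
- the variables needed for $T$ steps of the assignment chain in Section 5.

A player whose instructions are undefined or ambiguous *halts*: it plays arm $1$ from then on.

We first analyze a *reference execution*. The code, the environment, and $J$ are fixed, while row $J$ is random. A follower that accepts an index other than $J$ halts. Let $\mathcal F_t$ contain the private keys and all variables of rounds before $t$. The round-$t$ symbols are independent of $\mathcal F_t$. Decisions at time $t$ use $\mathcal F_t$ and take effect in round $t$. The *compensator* of a sum $\sum_u\xi_u$ is $\sum_u\mathbb E[\xi_u\mid\mathcal F_u]$.

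## 4 Initialization

The adversary knows the code and can make the rewards imitate a transmission. We show that each reward matrix imitates only a few labels, so private keys almost always avoid them.

### 4.1 A code with few forgeries

Put $\rho=1/(25K^2)$ and $d_\epsilon=\lceil4\Lambda/\epsilon^2\rceil$, and set

$$\epsilon_1=\frac{\rho^2}{30},\quad L=m(d_{\epsilon_1}+1),\quad \epsilon_2=\frac{\rho^2}{60L},\quad A_{\rm key}=2mT^2N^5d_{\epsilon_2}.$$

The *keys* of player $i$ are the elements of $\{i\}\times[A_{\rm key}]$. A *reply* is a pair consisting of a key and a row index. Let $\mathcal X$ be the set of all keys and replies, which we call *labels*. Choose $C_0\ge1$ with $2(|\mathcal X|+1)\le N^{C_0}$, and put $h_\epsilon=\lceil8C_0m\Lambda/\epsilon^2\rceil$.

The code consists of independent uniform arms $c_t(x)$, for $t\in[T]$ and $x\in\mathcal X$. Define

$$f_x(t,a)=\frac1K-\mathbf 1\{c_t(x)=a\},\qquad \phi_x=1-\frac1K+\frac{f_x}K.$$

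Then $|f_x|\le1$ and $(1-1/K)^2\le\phi_x\le1$. For $\mathcal Y\subseteq\mathcal X\setminus\{x\}$ with $|\mathcal Y|<m$, put $\chi_{x,\mathcal Y}=f_x\prod_{y\in\mathcal Y}\phi_y$. Call $x$ *$\epsilon$-forged on $[s,t)$* if, for some such $\mathcal Y$,

$$\Big|\sum_{s\le u<t}\sum_a r_u(a)\chi_{x,\mathcal Y}(u,a)\Big|>\epsilon G(s,t)+Kh_\epsilon.\tag{2}$$

**Lemma 3 (Few forgeries).** *With probability at least $1-2N^{-4}$, the code has the following property. For every reward matrix, every interval, and $\epsilon\in\{\epsilon_1,\epsilon_2\}$, fewer than $md_\epsilon$ labels are $\epsilon$-forged.*

*Proof.* Fix $\epsilon$, and write $d=d_\epsilon$ and $h=h_\epsilon$. Call a sequence $(x_l,\mathcal Y_l,\varsigma_l)_{l\le d}$, with signs $\varsigma_l$, *triangular* if $x_l\notin\{x_{l'}\}\cup\mathcal Y_{l'}$ whenever $l'<l$. There are at most $e^{C_0m\Lambda d}$ such sequences.

Fix one, and put $F=d^{-1}\sum_l\varsigma_l\chi_{x_l,\mathcal Y_l}$. The variable $c_t(x_l)$ is independent of the earlier terms and of the other factors in term $l$. Since $f_{x_l}(t,a)$ has mean zero, the terms are martingale differences in $[-1,1]$. Azuma's inequality gives $\Pr(F(t,a)>\epsilon)\le e^{-\epsilon^2d/2}$.

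Call $t$ exceptional if $\max_aF(t,a)>\epsilon$. Rounds are independent, so the probability of at least $h$ exceptional rounds is at most

$$(TKe^{-\epsilon^2d/2})^h\le e^{-\epsilon^2dh/4}\le e^{-2C_0m\Lambda d}.$$

Outside probability $N^{-4}$, every triangular sequence therefore has fewer than $h$ exceptional rounds. It then satisfies $\sum_{s\le u<t}\sum_ar_u(a)F(u,a)\le\epsilon G(s,t)+Kh$ for all rewards and intervals.

If $md$ labels were forged on one interval, we could greedily select a triangular sequence of witnesses to (2), because each selection excludes at most $m$ labels. Averaging (2) with the appropriate signs would contradict the last bound. ∎

Fix a code with this property.

### 4.2 Keys, replies, and launch

To *broadcast* a label $x$ in round $t$, a player privately tosses a coin. With probability $1/K$ it plays $c_t(x)$. Otherwise it *listens* on a private uniform arm. It thus avoids arm $a$ with probability $\phi_x(t,a)$, and listens on $a$ with probability $\gamma=(K-1)/K^2$. Define

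$$\Sigma_i(x,t)=\frac1\gamma\sum_{u<t}\mathbf 1\{i\text{ listens in round }u\}\,f_x(u,A_{i,u})\,Y_{i,u}.$$

The increments have size at most $2K$. By Azuma's inequality and a union bound, there is $C_1$ such that, outside probability $N^{-4}$, all these sums are within $C_1K\sqrt{T\Lambda}$ of their compensators. Set

$$\Gamma=K^2h_{\epsilon_2}+C_1K\sqrt{T\Lambda}+2\beta T,\qquad \Theta=100\Gamma/\rho.$$

The coordinator's *clock* is $\mathsf C(t)=\max_x\Sigma_0(x,t)$, where $x$ ranges over all possible follower keys.

**Algorithm 1 (Initialization).**

1. Each player $i$ draws a uniform private key $x_i$ and broadcasts it.
2. At the first time $\tau$ with $\mathsf C(\tau)\ge\Theta$, the coordinator lists the follower keys $x$ with $\Sigma_0(x,\tau)\ge20\Gamma$. From then on it broadcasts $(x,J)$, drawing $x$ uniformly from this list in each round.
3. Follower $i$ accepts an index $J'$ as soon as $\Sigma_i((x_i,J'),t)\ge10\Gamma$. It then stops testing indices and *waits*. Using the accepted row, a waiting follower plays $\Pi_t(i)$ if $U_t\le1/2$, and otherwise broadcasts $x_i$. It waits until it decodes a message of Section 6.
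4. The coordinator *launches* Algorithm 2 at the first time $s_1$ with $\mathsf C(s_1)\ge L\Theta$. Set $s_1=T+1$ if it does not launch by round $T$.

Call a key *clean* if neither it nor any reply containing it is forged, on any interval, for $\epsilon_1$ or $\epsilon_2$. By Lemma 3, at most $2mT^2d_{\epsilon_2}$ keys are not clean. Let $\mathcal E_0$ be the event that all chosen keys are clean and the preceding Azuma bounds hold. Then $\Pr(\mathcal E_0^c)\le2N^{-4}$.

**Lemma 4 (Signal strength).** *Work on $\mathcal E_0$, and let $t\le s_1$. Suppose that before round $t$ no player has halted or decoded a message, and player $i$ has not waited. Split $[1,t)$ at $\tau$ and at the times when followers start waiting, giving at most $K$ pieces. Let $\nu_u(x)$ be the probability, given $\mathcal F_u$, that $x$ is another player's label in round $u$. A follower's label is always its key.*

*Every label satisfies $\Sigma_i(x,t)\le G(1,t)+\Gamma$. If $\epsilon\in\{\epsilon_1,\epsilon_2\}$ and $x$ is not $\epsilon$-forged on any piece, then*

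$$\rho\sum_{u<t}\nu_u(x)g_u-\epsilon G(1,t)-\Gamma\ \le\ \Sigma_i(x,t)\ \le\ \sum_{u<t}\nu_u(x)g_u+\epsilon G(1,t)+\Gamma.\tag{3}$$

*Proof.* Let $\mathcal V$ be the set of waiting followers in round $u$. Given the other players' labels $y_l$, which are distinct, they all avoid $a$ with probability

$$P(u,a)=\frac12\prod_{l\ne i}\phi_{y_l}(u,a)+\frac12\Big(1-\frac{|\mathcal V|}K\Big)\prod_{l\notin\mathcal V\cup\{i\}}\phi_{y_l}(u,a).$$

We have $\sum_af_x(u,a)=0$ and $\sum_a|f_x(u,a)|\le2$. The baseline therefore cancels, and the conditional mean of the increment is within $2\beta$ of $\sum_ar_u(a)f_x(u,a)P(u,a)$. This proves the first bound.

Average over the coordinator's label. On each piece, $P$ becomes a fixed nonnegative combination of products $\prod_y\phi_y$, with total coefficient at most one. The products containing $\phi_x$ have total coefficient between $\nu_u(x)/2$ and $\nu_u(x)$. For these products, use the identity

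$$f_x\phi_x=\frac\gamma K+\Big(1-\frac2K+\frac2{K^2}\Big)f_x.$$

The remaining factors have product in $[e^{-2},1]$, and $\gamma/(2e^2K)\ge\rho$. Hence the constant term contributes between $\rho\nu_u(x)g_u$ and $\nu_u(x)g_u$.

All other terms are multiples of functions $\chi_{x,\mathcal Y}$, with total coefficient at most one. Since $x$ is not forged on any piece, their sum over the pieces has absolute value at most $\epsilon G(1,t)+K^2h_\epsilon$. ∎

**Proposition 5 (Initialization).** *Work on $\mathcal E_0$, and suppose no follower accepts a word of Section 6 by time $s_1$. Then no follower accepts a wrong index, and every follower knows $J$ at launch. Whether or not launch occurs,*

$$G(1,s_1)\le 3L\Theta/\rho\lesssim K^{14}\Lambda\Delta+K^{42}\Lambda^4.$$

*Proof.* Consider times up to and including the earlier of $s_1$ and the first wrong acceptance. Apply Lemma 4, using the clean key $x_1$ for the lower bound:

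$$\tfrac\rho2G(1,t)-\Gamma\le\mathsf C(t)\le G(1,t)+\Gamma.$$

Let $B\in\{\Theta,L\Theta\}$. Through the first time the clock reaches $B$, we have $G(1,t)\le2(B+\Gamma)/\rho+K\le3B/\rho$. At that time, $G(1,t)\ge B/2$.

By (3), a reply $(x_i,J')$ that the coordinator has not yet begun to use has statistic at most $3\epsilon_2L\Theta/\rho+\Gamma=6\Gamma$. Thus no wrong index is accepted through time $s_1$. Also, no follower waits before $\tau$, so $[1,\tau)$ is a single piece.

At time $\tau$, each actual follower key has statistic at least $\rho\Theta/4-\Gamma=24\Gamma$. Any other follower key that is not $\epsilon_1$-forged on $[1,\tau)$ has statistic at most $3\epsilon_1\Theta/\rho+\Gamma=11\Gamma$. The list therefore contains all actual follower keys and has size at most $L$.

Suppose launch occurs. Since $L\ge12/\rho$,

$$G(\tau,s_1)\ge L\Theta/2-3\Theta/\rho\ge L\Theta/4.$$

If follower $i$ has not accepted earlier, (3) gives $\Sigma_i((x_i,J),s_1)\ge\rho\Theta/4-6\Gamma=19\Gamma$. It therefore accepts $J$ at time $s_1$.

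Finally, $L\lesssim K^9\Lambda$, $h_{\epsilon_2}\lesssim K^{27}\Lambda^3$, and $\Gamma\lesssim K^{29}\Lambda^3+K\Delta$. Substitute these in $3L\Theta/\rho=300L\Gamma/\rho^2$. ∎

## 5 Assignments that tolerate delay

For $z\in\mathbb R^K$, let $Q_z$ be the law on $m$-sets proportional to $e^{\eta z(S)}$. Let $\theta(z)=\mathbb E_{Q_z}\mathbf 1_S$ be its vector of inclusion probabilities. Write $\|z\|=\max_az(a)-\min_az(a)$ and $\mathcal P=\{v\in[0,1]^K:\sum_av(a)=m\}$. For any $v\in\mathcal P$, systematic sampling [Mad49] turns one uniform variable into a random $m$-set with inclusion probabilities $v$.

**Lemma 6 (Stability).** *If $\|z'-z\|,\|z''-z\|\le50H$, then $\theta(z')\le2\theta(z)$. Moreover, for $|c'|,|c''|\le2m$,*

$$\theta(z)+c'(\theta(z')-\theta(z))+c''(\theta(z'')-\theta(z))\in\mathcal P.$$

*Proof.* For every $S$, we have $|\log(Q_{z'}(S)/Q_z(S))|\le\eta m\|z'-z\|\le1/(8m)$. Hence $|Q_{z'}-Q_z|\le Q_z/(4m)$, and likewise for $z''$. This gives the first claim. It also shows that $Q_z+c'(Q_{z'}-Q_z)+c''(Q_{z''}-Q_z)$ is a probability law, which gives the second. ∎

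An *assignment* is an injection $B$ from players to arms. Let $S$ be its image. To *move player $i$ toward $v\in\mathcal P$*, draw an independent $m$-set $S'$ with inclusion probabilities $v$. Let $\varphi:S\to S'$ fix $S\cap S'$ and map $S\setminus S'$ increasingly onto $S'\setminus S$. Replace $B(i)$ by $\varphi(B(i))$.

The result is again an assignment. If $B$ is exchangeable in the players, then $B(i)$ is uniform on $S$ given $(S,S')$. The new arm of player $i$ therefore has law $v/m$.

Let $z_0=0,z_1,\dots,z_k$ be score vectors with $\|z_l-z_{l-1}\|\le50H$. Put $\theta_l=\theta(z_l)$ and $\delta_l=\theta_l-\theta_{l-1}$. In round $t$, the row generates a chain of assignments. The first, $B_t^0$, is uniform. At step $l$, toss a fair coin.

- On tails, set $B_t^l=B_t^{l-1}$.
- On heads, obtain $B_t^l$ from $B_t^{l-1}$ by moving a uniform player toward $\theta_{l-1}+2m\delta_l$.

Given $\alpha\in[0,1]$ and $Z$ with $\|Z-z_{k-1}\|\le50H$, the coordinator's *balancing arm* is defined as follows. If coin $k$ is heads, it is $B_t^{k-1}(0)$. If coin $k$ is tails, it is obtained from $B_t^{k-1}$ by privately moving player $0$ toward

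$$v=\theta_{k-1}+2m(\theta(Z)-\theta_{k-1})-2(m-1)\alpha\delta_k.$$

All these targets lie in $\mathcal P$ by Lemma 6.

**Lemma 7 (Assignment law).** *The balancing arm has law $q=(\theta_{k-1}+v)/(2m)$, and $q\ge\theta(Z)/(4m)$. Suppose the coordinator plays this arm, while follower $i$ plays $B_t^k(i)$ with private probability $\psi_i$ and otherwise plays $B_t^{k-1}(i)$. Then no collision occurs, and the played set has inclusion probabilities*

$$\theta(Z)+\frac1m\sum_{i\ge1}(\psi_i-\alpha)\,\delta_k.\tag{4}$$

*Proof.* Each step of the chain preserves exchangeability and moves a given player with probability $1/(2m)$. By induction, $B_t^l(i)$ has law $\theta_l/m$. This gives the formula for $q$, and Lemma 6 gives its lower bound.

If coin $k$ is heads, the two assignments differ at no more than one player, so any mixture of them equals one of them. If it is tails, all followers use $B_t^{k-1}$ and only the coordinator moves. In both cases the arms are distinct. Adding $q$ to the followers' laws $(\theta_{k-1}+\psi_i\delta_k)/m$ gives (4). ∎

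## 6 Score communication

### 6.1 Messages, votes, and local rules

After launch, time is divided into phases $[s_k,s_{k+1})$, with the last ending at $T+1$. The coordinator keeps scores $Z_t\in\mathbb R^K$, initially zero. *Message $k$* is $(s_k,z_k)$, where $z_k=\lfloor Z_{s_k}\rfloor$ coordinatewise. Its $K$ words $(s_k,a,z_k(a))$ are *sent* throughout phase $k$. Write $\sigma_u^k=\sigma_u(s_k,e_u,z_k(e_u))$.

For player $i$, a word $w=(s,a,z)$, and a group $j\in[n]$, define

$$\begin{aligned}
W_{i,u}(s)&=\frac{2mK}{p(u-s)}\,\mathbf 1\{U_u\le p(u-s),\ \ell_u=i\}\,Y_{i,u},\\
D_i(w,t)&=K\sum_{s\le u<t}\mathbf 1\{e_u=a\}\,\sigma_u(w)\,W_{i,u}(s),\\
V_{i,j}^k(t)&=n\sum_{s_k\le u<t}\mathbf 1\{j_u=j\}\,\sigma_u^k\,W_{i,u}(s_k).
\end{aligned}$$

Players store their readings. A follower can thus compute $D_i$ once it knows the row, and $V_{i,j}^k$ once it knows message $k$.

For $y\in[0,1]^n$, let $\operatorname{Maj}(y)$ be the probability that more than half of $n$ independent coins, with biases $y_j$, are heads. This is a multilinear polynomial, which we extend to $\mathbb R^n$. Let a bar denote coordinatewise clipping to $[0,1]$. Player $i$'s *vote* is

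$$\alpha_i^k(t)=\operatorname{Maj}(\bar y),\qquad y_j=\frac{V_{i,j}^k(t)+H}{24H}.\tag{5}$$

**Algorithm 2 (Coordinator in round $t$, with current phase $k$).**

1. If $V_{0,1}^k(t)\ge19H$, increase $k$ by one and set $s_k=t$, $z_k=\lfloor Z_t\rfloor$.
2. Halt unless $\|z_k-z_{k-1}\|\le50H$ and $\|Z_t-z_{k-1}\|\le50H$.
3. If $U_t\le p(t-s_k)$, this is a *signal round*. Play $\Pi_t(0)$ if $\sigma_t^k=1$, and $\Pi_t(\max\{\ell_t,1\})$ if $\sigma_t^k=-1$.
4. Otherwise play the balancing arm for $Z=Z_t$ and $\alpha=\alpha_0^k(t)$. Denote its law by $q_t$.
5. Call the round *recorded* if $U_t>1/2$, or if it is a signal round with $\sigma_t^k=1$. If $k\ge2$, set $Z_{t+1}=Z_t+\hat r_t$, where
$$\hat r_t(a)=\frac{\mathbf 1\{\text{recorded},\ A_{0,t}=a\}\,Y_{0,t}}{\pi_t(a)},\qquad \pi_t(a)=\frac{q_t(a)}2+\frac{p(t-s_k)}{2K}.$$
In phase $1$ the scores stay at zero.

Here $\pi_t(a)$ is exactly the conditional probability of the indicated event. Since $\hat r_t(a)\le8KT/H\le T$, the scores fit in the word alphabet.

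**Algorithm 3 (Follower $i$ in round $t$, once it has a row).**

1. Permanently *accept* each word $w$ with $D_i(w,t)\ge2H$. A message $(s,z)$ is *decoded* when all its words $(s,a,z(a))$ are accepted. Number the decoded messages in order, and let $l$ be their number.
2. If $l=0$, keep waiting as in Algorithm 1 and skip the remaining steps.
3. Call switch $l$ *complete* if $V_{i,1}^l(u)\ge17H$ for some $u\in[s_l,t]$.
4. If $U_t\le p(t-s_l)$, play $\Pi_t(i)$.
5. Otherwise play $B_t^l(i)$ if switch $l$ is complete. If it is incomplete, play $B_t^l(i)$ with probability $\alpha_i^l(t)$ and $B_t^{l-1}(i)$ with the remaining probability.

### 6.2 Concentration and synchronization

**Lemma 8 (Noise under the growing rate).** *Let $s$ be a stopping time. For $s\le u\le T$, let $\xi_u$ be $\mathcal F_{u+1}$-measurable, with*

$$|\xi_u|\le\frac{4nK^3}{p(u-s)},\qquad \mathbb E[\xi_u^2\mid\mathcal F_u]\le\frac{16nK^4}{p(u-s)}.$$

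*Put $\lambda=20\Lambda/H$. For every $t\le T+1$,*

$$\mathbb E\Big[\exp\Big(\lambda\Big|\sum_{s\le u<t}\big(\xi_u-\mathbb E[\xi_u\mid\mathcal F_u]\big)\Big|\Big)\ \Big|\ \mathcal F_s\Big]\le2N^5.$$

*Proof.* We have $1/p(x)\le4T/H$ and $\sum_{0\le x<T}1/p(x)\le4T\Lambda$. Since $n\le37\Lambda$ and $H^2\ge500^2K^4\Lambda^3T$,

$$\lambda|\xi_u|\le1,\qquad \lambda^2\sum_u\mathbb E[\xi_u^2\mid\mathcal F_u]\le64\lambda^2nK^4T\Lambda\le5\Lambda.$$

Apply $e^x\le1+x+x^2$ to $x=\pm\lambda\xi_u$, iterate conditional expectations, and add the bounds for the two signs. ∎

The increments of $D_i$ have size at most $2mK^2/p$ and are nonzero with conditional probability at most $p/(mK)$. For $V_{i,j}^k$, these bounds are $2mnK/p$ and $p/(mn)$. The score increments within a phase have size and second moment at most $2K/p$. Lemma 8 applies to all three families.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and that all partial sums in these families are within $3H/4$ of their compensators. There are at most $3N^4$ such sums. By Markov's inequality, each fails with probability at most $2N^{-10}$. Hence

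$$\Pr(\mathcal E^c)\le N^{-3}.\tag{6}$$

Call a round of phase $k$ *regular* if the following hold when arms are chosen. No player has halted, and every follower knows $J$. Each follower has decoded exactly the first $l$ messages, for some $l\in\{k-1,k\}$. If $l=k-1\ge1$, its switch $l$ is complete.

**Lemma 9 (Synchronization).** *On $\mathcal E$, the conclusions of Proposition 5 hold, and every round from launch onward is regular. For $s_k\le t\le s_{k+1}$,*

$$|V_{i,j}^k(t)-G(s_k,t)|\le H,\qquad G(s_k,t)\le21H.\tag{7}$$

*Every follower has decoded message $k$ once $G(s_k,t)\ge3H$. Every phase except the last has mass at least $18H$.*

*Proof.* If a word $w$ is not being sent in round $u$, no arm choice in that round depends on $\sigma_u(w)$. The increment of $D_i(w,\cdot)$ then has conditional mean zero. On $\mathcal E$, only words that have been sent can therefore be accepted. In particular, Proposition 5 applies, and the launch round is regular.

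Suppose all rounds in $[s_1,t)$ are regular, and consider one such round $u$, in phase $k$. Since $p$ is increasing and at most $1/2$, every follower $i$ plays $\Pi_u(i)$ whenever $u$ is a signal round. The listener is then on a uniform arm, and it is alone exactly when $\sigma_u^k=1$. This also holds when the listener is the coordinator.

The fair sign cancels the baseline in (1). Hence the increments of $V_{i,j}^k$, and those of $D_i$ for the words of message $k$, have conditional means within $2K\beta$ of $g_u$. Since $2K\beta T\le H/4$, all these statistics are within $H$ of the elapsed mass of the phase, through time $t$.

It follows that message $k$ is decoded once that mass reaches $3H$. A new phase can begin only at mass at least $18H$. By then $V_{i,1}^k\ge17H$, so every follower has completed switch $k$. A phase continues only while its mass is below $20H$, and one round adds at most $K\le H$. These observations give (7) and the followers' regularity conditions at time $t$.

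It remains to check the halting test. In a recorded regular round of a phase $k\ge2$, the coordinator is alone, by Lemma 7 or by the signal rule. Thus

$$\mathbb E[\hat r_u(a)\mid\mathcal F_u]=\mu_{0,u}(a,1).\tag{8}$$

Within a phase, each score consequently changes by $\sum_u(b_{0,u}+r_u(a))$, up to an error $H$. The baseline is common to all arms, so the change has seminorm at most $23H$. Two phases and rounding give at most $46H+1\le50H$. The test passes, all assignments are defined, and round $t$ is regular. ∎

## 7 Learning and switching

### 7.1 Learning bound

Let $\mathcal A$ be the set of rounds in phases $k\ge2$ before the coordinator halts. Membership of $t$ in $\mathcal A$ is determined by $\mathcal F_t$. For $t\in\mathcal A$, put $\bar r_t=\mathbb E[\hat r_t\mid\mathcal F_t]\in[0,1]^K$.

**Proposition 10 (Learning bound).** *For every fixed $m$-set $S$,*

$$\mathbb E\sum_{t\in\mathcal A}\langle\mathbf 1_S-\theta(Z_t),\bar r_t\rangle\lesssim K^3H.$$

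*Proof.* Let $\Phi(z)=\sum_{|S'|=m}e^{\eta z(S')}$. At most one coordinate $a$ of $\hat r_t$ is nonzero, and $x=\eta\hat r_t(a)\le8\eta KT/H\le1$. Therefore

$$\log\frac{\Phi(Z_{t+1})}{\Phi(Z_t)}=\log\big(1+\theta(Z_t)_a(e^x-1)\big)\le\theta(Z_t)_a(x+x^2).$$

Telescoping and using $\Phi(z)\ge e^{\eta z(S)}$ gives

$$\sum_{t\in\mathcal A}\langle\mathbf 1_S-\theta(Z_t),\hat r_t\rangle\le\frac{\log\binom Km}\eta+\eta\sum_{t\in\mathcal A}\sum_a\theta(Z_t)_a\hat r_t(a)^2.$$

Lemma 7 gives $\pi_t\ge\theta(Z_t)/(8m)$, so the inner sum has conditional mean at most $8mK$. Taking expectations yields the bound $400m^2KH+8\eta mKT\lesssim K^3H$. ∎

### 7.2 The votes agree in expectation

For a round $t$ of phase $k$, let $\psi_{i,t}$ be the probability with which follower $i$ selects $B_t^k$ in step 5 of Algorithm 3. It is zero until the follower decodes message $k$. By (4), the cost of the coordinator's uncertainty is governed by

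$$\Xi_i=\sum_{k\ge2}\ \sum_{s_k\le t<s_{k+1}}\big(\psi_{i,t}-\alpha_0^k(t)\big)\langle\delta_k,r_t\rangle.$$

**Proposition 11 (Switching bound).** *Every follower $i$ satisfies $|\mathbb E[\mathbf 1_{\mathcal E}\Xi_i]|\lesssim1+nK\beta T$.*

*Proof.* **Reduction to a predictable window.** Work on $\mathcal E$, in phase $k$. If $G(s_k,t)<3H$, then (7) gives $y_j\le1/3$ in (5), for every player and group. If $G(s_k,t)\ge16H$, it gives $y_j\ge2/3$. By Hoeffding's inequality, every vote is within $e^{-n/18}\le N^{-2}$ of $0$ in the first case and of $1$ in the second.

The first case holds whenever follower $i$ has not decoded message $k$. The second holds whenever its switch $k$ is complete. At all other times $\psi_{i,t}=\alpha_i^k(t)$. Thus $|\psi_{i,t}-\alpha_i^k(t)|\le N^{-2}$ throughout the phase.

Define

$$\mathcal T_k=\{t\in[s_k,T]:G(s_k,t)<16H\}.$$

This window is determined at time $s_k$ and has mass at most $17H$. On $\mathcal E$, it lies inside phase $k$, and the two votes differ by at most $N^{-2}$ on the rest of the phase.

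For every $u\ge s_k$, let $\tilde Y_{i,u}$ be the reading that listener $i$ would obtain from $\omega_{i,u}$ in a regular signal round of phase $k$. Explicitly, $\tilde Y_{i,u}=\mathbf 1\{\omega_{i,u}\le\mu_{i,u}(a,\iota)\}$, where

$$(a,\iota)=\begin{cases}(\Pi_u(i),1),&\sigma_u^k=1,\\(\Pi_u(\max\{i,1\}),0),&\sigma_u^k=-1.\end{cases}$$

Define $\tilde V$ and $\tilde\alpha$ from these readings, for every player. On $\mathcal E$, they equal $V$ and $\alpha$ throughout $\mathcal T_k$. Since $|\langle\delta_k,r_t\rangle|\le g_t\le K$, on $\mathcal E$ the variable $\Xi_i$ is within $1$ of

$$\tilde\Xi_i=\sum_{k\ge2}\sum_{t\in\mathcal T_k}\big(\tilde\alpha_i^k(t)-\tilde\alpha_0^k(t)\big)\langle\delta_k,r_t\rangle.$$

On every path, $|\tilde\Xi_i|\le KT^2$. By (6), it suffices to bound $|\mathbb E\tilde\Xi_i|$.

**An exact identity.** Condition on $\mathcal F_{s_k}$ and fix $t\in\mathcal T_k$. In this step and the next, $i$ is any player, possibly the coordinator. With $(a,\iota)$ as above, remove the bias by setting

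$$Y_{i,u}^\circ=\tilde Y_{i,u}-\big(\mu_{i,u}(a,\iota)-b_{i,u}-\iota r_u(a)\big).$$

Let $V_j^\circ=\sum_{s_k\le u<t}\xi_{u,j}$ and $y^\circ$ be the statistics formed from $Y^\circ$. The vectors $(\xi_{u,j})_{j\in[n]}$ are independent over $u$. Each has at most one nonzero coordinate, and $\mathbb E\xi_{u,j}=g_u$. For every $\mathcal J\subseteq[n]$, expanding the product gives

$$\mathbb E\prod_{j\in\mathcal J}V_j^\circ=\sum_{\substack{u:\mathcal J\to[s_k,t)\\ \text{injective}}}\ \prod_{j\in\mathcal J}g_{u(j)}.\tag{9}$$

The right side does not depend on the player. Since $\operatorname{Maj}$ is multilinear, neither does $\mathbb E\operatorname{Maj}(y^\circ)$.

**Clipping and bias.** Put $\varepsilon_j=|y_j^\circ-\bar y_j^\circ|$. The signed coin law $(1-y_j^\circ,y_j^\circ)$ differs from its clipped version by $2\varepsilon_j$ in $\ell_1$ norm. Expanding the product of these laws and using convexity,

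$$|\operatorname{Maj}(y^\circ)-\operatorname{Maj}(\bar y^\circ)|\le\prod_j(1+2\varepsilon_j)-1\le\frac1n\sum_j\big(e^{2n\varepsilon_j}-1\big).$$

Since $0\le G(s_k,t)<16H$, we have $24H\varepsilon_j\le(|V_j^\circ-G(s_k,t)|-H)^+$. Also, $2n/(24H)\le\lambda$. Because $|Y^\circ|\le2$, Lemma 8 applies to $V_j^\circ$ and gives

$$\mathbb E\big(e^{2n\varepsilon_j}-1\big)\le\mathbb E\,e^{\lambda(|V_j^\circ-G(s_k,t)|-H)}\le2N^{-15}.$$

Next, $|\tilde Y-Y^\circ|\le\beta$ gives $\mathbb E|\tilde V_{i,j}^k(t)-V_j^\circ|\le2K\beta|\mathcal T_k|$. On the unit cube, $\operatorname{Maj}$ is $1$-Lipschitz in each coordinate. Consequently,

$$\big|\mathbb E\tilde\alpha_i^k(t)-\mathbb E\operatorname{Maj}(y^\circ)\big|\le2N^{-15}+\frac{nK\beta|\mathcal T_k|}{12H}.$$

**Summation.** Apply this estimate to the follower and to the coordinator, and cancel the common term using (9). The factors $\langle\delta_k,r_t\rangle$ are determined at time $s_k$, and their absolute values sum to at most $17H$ over $\mathcal T_k$. Therefore

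$$|\mathbb E\tilde\Xi_i|\le4KT^2N^{-15}+3nK\beta\,\mathbb E\sum_k|\mathcal T_k|.$$

The windows are disjoint on $\mathcal E$, so the last expectation is at most $T+T^2N^{-3}\le2T$. ∎

## 8 Proof of the main theorem

*Proof of Theorem 1.* **Reference regret.** Fix an optimal set $S$. The expected reference regret is the expectation of

$$\mathcal R=\sum_t\Big(r_t(S)-\mathbb E\Big[\sum_iX_{i,t}\ \Big|\ \mathcal F_t\Big]\Big).$$

We bound $\mathcal R$ on $\mathcal E$. Since $r_t(S)\le g_t$, initialization and phase $1$ contribute at most $G(1,s_1)+21H$.

Consider a regular round of a phase $k\ge2$. If $U_t>p(t-s_{k-1})$, all players act as in Lemma 7. The variable $U_t$ is independent of the assignment chain and the private coins, and any set earns at most $g_t$. The conditional team reward is therefore at least

$$\langle\theta(Z_t),r_t\rangle+\frac1m\sum_{i\ge1}\big(\psi_{i,t}-\alpha_0^k(t)\big)\langle\delta_k,r_t\rangle-p(t-s_{k-1})g_t.$$

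By (7), the signaling terms sum to at most

$$\frac H{4T}\sum_tg_t+21H\sum_{k\ge2}\frac{s_{k+1}-s_{k-1}}{4T}\le(K+11)H.\tag{10}$$

The vector $\mathbf 1_S-\theta(Z_t)$ has coordinate sum zero. By (1) and (8), replacing $r_t$ with $\bar r_t$ changes its inner product by at most $2m\beta$. On $\mathcal E$, we obtain

$$\mathcal R\le G(1,s_1)+(K+32)H+2m\beta T+\sum_{t\in\mathcal A}\langle\mathbf 1_S-\theta(Z_t),\bar r_t\rangle-\frac1m\sum_{i\ge1}\Xi_i.\tag{11}$$

On every path, both $\mathcal R$ and the sum over $\mathcal A$ have absolute value at most $mT$. Combining (6) and (11) with Propositions 5, 10, and 11 gives

$$\mathbb E\mathcal R+2mT\Pr(\mathcal E^c)\lesssim K^{14}\Lambda\Delta+K^{42}\Lambda^4.\tag{12}$$

Since $\Lambda^{5/2}\lesssim\sqrt N\le2K\sqrt T$, the right side is at most $K^{O(1)}\Lambda\Delta$.

**One table for all environments.** For a fixed environment and index $J$, let $F_J$ be the reference regret plus $2mT$ times the indicator of a wrong index acceptance, averaged over everything except the row. Then $F_J\in[-mT,3mT]$, and $F_J$ depends on row $J$ alone. No wrong index is accepted on $\mathcal E$, so (12) bounds $\mathbb EF_J$.

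The actual and reference executions agree until a wrong index is accepted. For a fixed table, the actual regret is therefore at most $M^{-1}\sum_JF_J$. The rows are independent, $4mT\le N$, and $M=N^4$. By Hoeffding's inequality, this average exceeds its mean by more than $1$ with probability at most $e^{-2N^2}$.

With Bernoulli readings, an environment is specified by at most $2N$ numbers in $[0,1]$. Partition this cube into cells of side $N^{-2}$, and select one environment satisfying (1) from each cell that contains one. There are at most $N^{4N}$ selected environments. Outside probability $N^{4N}e^{-2N^2}\le e^{-N^2}$, the table is good for all of them.

The readings in two environments from the same cell can be coupled to agree throughout, except with probability $mT/N^2$. Their regrets then differ by at most $2(mT)^2/N^2+2mT/N^2\le1$. The bound thus holds in every environment. Including the failure event of Lemma 3, the table fails with probability at most $1/N$.

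Undoing the rescaling in Section 3 gives $\kappa R_T\le K^{C}\Lambda(\sqrt{T\Lambda}+\kappa\beta T)$. ∎

## 9 Lower bounds

*Proof of Theorem 2.* **Hidden collisions.** We adapt the argument against adaptive adversaries in [BLPS20, Section 2.4]. Let every player read $\kappa r_t(A_{i,t})$, whether or not it collides. If $r\le\beta$, then (1) holds with zero baselines. No player's readings depend on another's actions, so the actions are independent across players. Their laws in round $t$ are determined by $r_1,\dots,r_{t-1}$.

We can therefore construct the rewards recursively, before play. Among the arms in $[m+1]$, some arm $a_t$ is chosen by every player $i$ with probability $p_i\le1/2$. Give this arm reward $\beta$, and give the other arms zero. The team collects the reward only if an odd number of players choose $a_t$. This has probability

$$\frac{1-\prod_i(1-2p_i)}2\le\frac12.$$

Some $m$-subset of $[m+1]$ earns at least $\beta Tm/(m+1)\ge2\beta T/3$. Hence $R_T\ge\beta T/6$.

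**Weak readings.** This is the standard two-point argument. Put $\varepsilon=\min\{1/4,1/(10\kappa\sqrt T)\}$. Give arms $1,\dots,m-1$ reward $1$. Give arms $m$ and $m+1$ rewards $1/2+\varepsilon$ and $1/2-\varepsilon$, in either order, and give the remaining arms zero. Use Bernoulli readings with mean $(1-\kappa)/2+\kappa X_{i,t}$.

In each round, at most two readings have different conditional laws in the two environments. The bound $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$ and the chain rule give total divergence at most $43\kappa^2\varepsilon^2T\le1/2$. By Pinsker's inequality, the two laws of play have total variation distance at most $1/2$.

A round costs at least $2\varepsilon$ unless the players occupy exactly the optimal set, and the two optimal sets differ. The average regret over the two environments is therefore at least

$$\frac{\varepsilon T}2=\min\Big\{\frac T8,\ \frac{\sqrt T}{20\kappa}\Big\}.$$

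Taking the larger of the two lower bounds proves the theorem. ∎
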